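# Private Federated t-SNE: Near-Tight Thresholds With and Without Public Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated t-SNE aims to draw a faithful picture of distributed data while protecting every record. We determine, up to polylogarithmic factors, how large the neighborhoods must be for this to be possible. Suppose that every conditional t-SNE affinity is at most $1/k$ and that every point receives total affinity at most $h$. We give a jointly differentially private protocol whose expected loss is arbitrarily close to the global optimum of centralized t-SNE once $k\ge h\cdot\mathrm{polylog}$. The dimension $d$ enters only through $\log d$, and no public data or cluster model is assumed. A lower bound shows that the factor $h$ is necessary. Protocols that publish private landmarks or a private parametric map behave differently. For bounded $h$ their threshold is $k\approx d$, and in high dimension they can be essentially no better than placing all points at one location. The upper bounds are information-theoretic: they use a trusted curator and exponential time.

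## 1 Introduction

t-SNE (van der Maaten and Hinton 2008) is a standard way to inspect high-dimensional data, but sensitive records often cannot be pooled. Qiao, Ma, and Fan (2024) proposed Fed-tSNE for this situation. The clients jointly learn synthetic landmarks, and the embedding is computed from distances to the landmarks. In their experiments the loss of quality is small, even with added noise.

Their theory does not connect privacy to the quality of the embedding. The spectral error bounds concern the kernel matrix and contain an additive term $2n$, which exceeds the norm of that matrix. The privacy analysis for gradient perturbation does not cover the distances uploaded after training. Two questions therefore remain. Can a private protocol do as well as centralized t-SNE? Are shared landmarks the right way to achieve this?

The first question is difficult because the loss is nonconvex and each bandwidth depends on other people's records. Moreover, a small fraction of misplaced points can ruin the normalizing constant. We answer both questions for the standard perplexity-calibrated loss, in terms of a neighborhood size $k$ and a hubness $h$.

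- We reach the global optimum, up to any additive error, under joint differential privacy when $k\ge h\cdot\mathrm{polylog}$ (Theorem 1).
- We show that this is impossible in general when $k\le h/\mathrm{polylog}$ (Theorem 2).
- We show that public landmarks achieve the same guarantee when $k\ge dh\cdot\mathrm{polylog}$ (Theorem 3).
- We show that every protocol based on a published private object needs $k=\Omega(d)$ for $d\le n$, even when $h\le2$ (Theorem 4).

## 2 Related work

**t-SNE.** Let $x_1,\dots,x_n\in\mathcal X=\{-R,\dots,R\}^d$ and $D_{ij}=\|x_i-x_j\|^2$. Given a perplexity $\Pi$, set $p_{i|i}=0$ and $p_{j|i}\propto e^{-\beta_iD_{ij}}$ for $j\ne i$. Here $\beta_i\in[0,\infty]$ makes the entropy of row $i$ equal to $\log\Pi$, and $\infty$ is understood as a limit. For $a,b\in\mathbb R^2$ put $w(a,b)=(1+\|a-b\|^2)^{-1}$ and $\varphi=-\log w$. The loss of an embedding $y$ is
$$
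\mathcal L(y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad q_{ij}=\frac{w(y_i,y_j)}{Z(y)},
$$
where $Z(y)=\sum_{i\ne j}w(y_i,y_j)$. Up to a term independent of $y$, it equals
$$
\mathcal E(y)=\frac1n\sum_{i,j}p_{j|i}\,\varphi(y_i,y_j)+\log Z(y).
$$
We write $\mathcal L^*$ and $\mathcal E^*$ for the infima over all $y$.

**Privacy models.** Each client holds one record. Two laws are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$.

A client's own position has to depend on its record, so the appropriate notion is *joint differential privacy* (JDP; Kearns et al. 2014). When $x_u$ is changed, the public transcript and everything received by the other clients, including their positions, must have $(\varepsilon,\delta)$-close joint laws.

A *broadcast protocol*, or billboard protocol (Hsu et al. 2014), is a special case. It publishes an $(\varepsilon,\delta)$-differentially private object $\mathcal B$, and $y_i=\mathrm{Dec}_i(\mathcal B,x_i)$. Independent random coins can be included in $\mathcal B$. This model covers placing each point against private landmarks, privately trained parametric maps, and embeddings of locally perturbed records. In both models, privacy is required on all of $\mathcal X^n$.

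**Discussion.** Saha et al. (2022, 2023) give private decentralized variants of t-SNE that use shared reference data. FedNE (Li et al. 2024) trains a federated parametric embedding. To our knowledge, no earlier work bounds the excess t-SNE loss of a private protocol from above or below. JDP algorithms are known for equilibria of large games (Kearns et al. 2014), separable convex programs (Hsu et al. 2016), and PageRank embeddings under edge privacy (Epasto et al. 2022). Aliakbarpour et al. (2024) separate broadcast protocols from JDP for a multitask estimation problem. Hubness was studied by Radovanović et al. (2010).

Several of our tools are established ones. We use the exponential mechanism (McSherry and Talwar 2007), its application to small synthetic datasets (Blum et al. 2008), and Gaussian shifts as in PAC-Bayes margin bounds (Langford and Shawe-Taylor 2002). Lemma 2 plays the role of degree projection in node privacy; see Aden-Ali et al. (2026). The lower bounds use fingerprinting (Tardos 2003; Bun et al. 2014; Dwork et al. 2015), traitor-tracing hybrids (Boneh et al. 2006), and the spectrum of spherical averaging, as in Klartag and Regev (2011).

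## 3 Jointly Private t-SNE

### 3.1 Framework

For $h\ge1$, let $\mathcal D(k,h)$ be the set of datasets for which the $\beta_i$ exist and
$$
\max_{i,j}p_{j|i}\le\frac1k,\qquad \max_j\sum_i p_{j|i}\le h .
$$
Affinities that are uniform on a regular neighbor graph have $k=\Pi$ and $h=1$. In general $k\le\Pi$, and $k$ is much smaller than $\Pi$ if a row has a dominant neighbor. The numbers $\Pi,k,h$ are public.

Fix an accuracy $\alpha\in(0,1]$ and privacy parameters $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, let
$$
\Gamma=\Big\lceil\frac{C_0\log(ndR/\delta)}{\alpha\varepsilon}\Big\rceil,
$$
$$
\eta=\Gamma^{-5},\quad \tau=\Gamma^{-2},\quad \sigma=\Gamma^{10},\quad h_1=h\Gamma^{18},\quad s=h_1\Gamma^{20},\quad Z_0=nk\Gamma^{-3}.
$$
We have not tried to optimize the exponents.

Positions are drawn from the grid $\mathcal Y=\Gamma^{-1}\mathbb Z^2\cap[0,n^2]^2$, on which we treat $w$ and $\varphi$ as matrices. Define the positive semidefinite kernel
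$$
\kappa(a,b)=\int_{n^{-6}}^\infty e^{-t(1+\|a-b\|^2)}\frac{dt}t,\qquad B=\kappa(a,a)\le\Gamma .
$$
Frullani's integral gives $|\varphi-(B-\kappa)|\le2n^{-2}$ on $\mathcal Y\times\mathcal Y$.

### 3.2 Optimization

The protocol first builds a symmetric matrix $W$ with $W_{ij}\approx p_{j|i}+p_{i|j}$, which is never published. It also gives client $i$ a weight $v_i\ge\sum_jW_{ij}$ from the set $V$ of powers of two in $[1,64h_1]$.

A *table* $M=(M_v)_{v\in V}$ consists of functions $M_v:\mathcal Y\to\{0,s,2s,\dots\}$ of combined mass at most $n$. It records roughly how many clients of each weight may occupy each grid point. Put $\bar M=\sum_vM_v$ and $c_v=(1+1/\Gamma)(M_v+s)$. For distributions $m_1,\dots,m_n$ on $\mathcal Y$, put $\rho_v=\sum_{i:v_i=v}m_i$ and
$$
S(m,M)=\frac12\sum_{i,j}W_{ij}\,m_i^\top\varphi\,m_j+n\log(\bar M^\top w\bar M+Z_0)+\Gamma^2\sum_{v,a}v\,\big(\rho_v(a)-c_v(a)\big)_+ .\tag{1}
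$$

The public message is $\omega=(z,\zeta,M)$, where $z_1,\dots,z_n\in\mathbb R^{\mathcal Y}$ and $\zeta\in\{1,\dots,2n^2\}$. It determines
$$
m_i^\omega=\operatorname{softmax}\bigg(\frac{\sum_jW_{ij}\sigma_jz_j-(2n/\zeta)\,w\bar M}{\tau v_i}\bigg),\qquad\sigma_j=\sigma\sqrt{h_1/v_j}.\tag{2}
$$
Under the *prior*, $(\zeta,M)$ is uniform and the $z_j$ are independent $\mathcal N(0,\kappa)$ vectors conditioned on $\|z_j\|_\infty\le\Gamma^2$.

> **Algorithm 1: Jointly private t-SNE**
>
> 1. Construct $W$ and the weights $v_i$ by Lemma 4.
> 2. Publish $\omega$, drawn with density proportional to $\exp(-S(m^\omega,M)/T)$ relative to the prior, where $T=\sigma h_1\Gamma^7$.
> 3. Draw $\tilde y_i\sim m_i^\omega$ independently, and send $\tilde y_i$ to client $i$ only.
> 4. For each cell $(v,a)\in V\times\mathcal Y$, publish a noisy count of the clients with $(v_i,\tilde y_i)=(v,a)$.
> 5. If the noisy count of its cell exceeds $(1+4/\Gamma)c_v(a)$, client $i$ is *evicted* to $y_i=(-ni,0)$. Otherwise $y_i=\tilde y_i$.

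The idea is to hide a near-optimal embedding as a weak bias in the Gaussian vectors $z_j$. Each client averages over many neighbors and so recovers the force acting on it. Amplifying by $\sigma$ multiplies the sensitivity of the score by $\sigma$, but a bias of size $1/\sigma$ costs only about $1/\sigma^2$ in relative entropy. The product is small, so the exponential mechanism can choose all $n$ positions at once.

### 3.3 Utility and privacy analysis

**Theorem 1 (Private global optimization).** *Let $k\ge h\Gamma^{60}$. Algorithm 1 is $(\varepsilon,\delta)$-JDP on all of $\mathcal X^n$. For every dataset in $\mathcal D(k,h)$,*
$$
\mathbb E\,\mathcal L(y)\le\mathcal L^*+\alpha .
$$

The proof is in Appendix A. To obtain a public picture, one can release a Laplace-noised histogram of the $y_i$ on any fixed pixel grid. By Lemma 1 this costs one more private round.

**Theorem 2 (Hubness is necessary).** *There are absolute constants $c,C>0$ with the following property. For each positive integer $k$ and each $h\ge Ck$ there is an integer $n_0\in[ch^2,h^2]$. Let $n$ be a multiple of $n_0$ with $h\ge Ck(\log n)^C$, and let $d\ge n_0$, $R\ge n^{22}$ and $\Pi=2k$. Then for every $(1,1/n)$-JDP protocol there is a dataset in $\mathcal D(k,h)$ with*
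$$
\mathbb E\,\mathcal L(y)\ge\mathcal L^*+c\log(h/k).
$$

The proof is in Appendix B. One can always take $h=n/k$, so $k\ge\sqrt n\,\Gamma^{30}$ suffices without any assumption on hubs. Theorem 2 with $n=n_0$ shows that $\sqrt n$ is optimal up to polylogarithmic factors.

## 4 t-SNE with Public Landmarks

**Theorem 3 (Landmarks suffice for large neighborhoods).** *Let $k\ge dh\Gamma^{60}$. There is an $(\varepsilon,\delta)$-private broadcast protocol, using $O(n\Gamma^{12}/k)$ synthetic landmarks, such that $\mathbb E\,\mathcal L(y)\le\mathcal L^*+\alpha$ on $\mathcal D(k,h)$.*

**Theorem 4 (Broadcast protocols pay for the dimension).** *There is an absolute constant $C$ with the following property. Let $k$ be a positive integer, $N\ge Ck$ a multiple of $2k+1$, and $n$ a multiple of $N$. Let $d>2N$, $R\ge n^{22}$ and $\Pi=2k$. Then for every $(1,1/n)$-private broadcast protocol there is a dataset in $\mathcal D(k,2)$ with*
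$$
\mathcal L^*\le1\qquad\text{and}\qquad\mathbb E\,\mathcal L(y)\ge\log(N/k)-C .
$$

The proofs are in Appendices C and D. Theorem 4 places no restriction on the size of $\mathcal B$ or on computation.

To compare the two models, take $N=n$, $d=2n+1$, $R=n^{22}$, and $k$ a large enough power of $\log n$. On the datasets of Theorem 4, Algorithm 1 has expected loss at most $2$. Every broadcast protocol has expected loss at least $\log(n/k)-C$ on one of them. Up to an additive constant, that is the loss of placing all points at the same location.

## 5 Conclusion

Private federated t-SNE can match the centralized optimum, and the neighborhood size it needs is governed by hubness. A linear cost in the dimension appears when clients must place themselves using only a public object.

Our guarantees concern the value of the t-SNE loss, whose minimizers have limitations of their own (Li and Mossel 2026). They do not cover UMAP. The protocols need a trusted curator, or a secure simulation of one, and are not practical. Efficient versions remain open, as do the exact JDP threshold for $d\ll h^2$ and the exact broadcast threshold for large $h$.

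## A Proof of Theorem 1

Implied constants are absolute and do not depend on $C_0$. It therefore suffices to obtain privacy parameters $(O(1/\Gamma),O(\delta/\Gamma))$ and excess loss $O(1/\Gamma)$. We assume $n>k$, since otherwise $\mathcal D(k,h)$ is empty. Squared distances lie in $\{0,\dots,\Lambda\}$, where $\Lambda=4dR^2$. We will use
$$
|\mathcal Y|\le n^5,\qquad |V|=O(\Gamma),\qquad \max_a\sum_{b\in\mathcal Y}w(a,b)=O(\Gamma^2\log n)=O(\Gamma^3).\tag{3}
$$

### A.1 Building the graph

The *state* $r_i$ of client $i$ consists of $x_i$ and its private messages so far. In each round, the curator draws messages using the states, the public transcript and fresh randomness.

Consider two reachable configurations that differ only in one state $r_u$. Call a round *$(\varepsilon',\delta')$-private* if, for every such pair, the public message and the messages to clients other than $u$ have $(\varepsilon',\delta')$-close joint laws.

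**Lemma 1.** *A protocol whose rounds are $(\varepsilon_t,\delta_t)$-private is $(\sum\varepsilon_t,\sum\delta_t)$-JDP.*

*Proof.* Take two inputs differing at $u$, and condition on everything the other clients have seen. Only $r_u$ is undetermined. The two laws of their next observation are thus mixtures of pairwise close laws, and hence are close. Apply basic adaptive composition (Dwork and Roth 2014). ∎

A *noisy report* of a statistic with polynomially many coordinates is made as follows. Suppose that changing $r_u$ moves the coordinates seen by others by at most $\Delta$ in $\ell_2$. Add independent Gaussian noise of standard deviation $O(\Delta\Gamma^{9.5})$, truncated at $O(\Gamma^{1/2})$ standard deviations. By the Gaussian mechanism, with the truncation charged to the additive parameter, the round is $(\Gamma^{-9},\delta\Gamma^{-9})$-private. Every error is $O(\Delta\Gamma^{10})$ with probability one. Step 4 of Algorithm 1 uses $\Delta=\sqrt2$.

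**Lemma 2 (Trimming).** *Let $f_{ij}\in[0,1/(\eta k)]$ depend only on $(r_i,r_j)$, with $f_{ii}=0$. Using $O(\Gamma)$ noisy reports, clients can flag their own rows and columns so that the following always hold.*

1. *A flagged row has $\sum_jf_{ij}>2$.*
2. *At most $O(\Gamma n/h_1)$ columns are flagged.*
3. *After flagged rows and columns are set to zero, row sums are at most $16$ and column sums are at most $8h_1$. Each client knows its row sum within $\eta$.*

*Proof.* Keep scale factors $a_i,b_j$, initially $2^{-\lceil\log_2n\rceil}$. In each of $\lceil\log_2n\rceil$ rounds, report the row and column sums of $(a_if_{ij}b_j)$ to their owners with error at most $\eta$. A row whose report is at most $3$ doubles its factor. Any other row halves its factor and is flagged. Columns do the same with threshold $h_1$.

All factors remain at most $1$. The sum of a halved row or column cannot increase, and that of a doubled one grows by a factor of at most four. So the bounds $16$ and $8h_1$ hold throughout.

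Changing $r_u$ alters only row $u$ and column $u$. Hence $\Delta^2=O(h_1/(\eta k))=O(\Gamma^{-37})$, and error $\eta$ is attainable. Item 1 follows from the row threshold. The total mass is at most $16n$, so each round flags $O(n/h_1)$ columns. Unflagged factors end at $1$. Set the flagged ones to zero and report the row sums once more. ∎

A *profile* is a function $g(r)=\min(1/k,e^{c-\beta r})$ with $c\in\mathbb R$ and $0\le\beta<\infty$. Put $\psi(t)=t\log(1/t)$. Given a measure $\nu$ on $\{0,\dots,\Lambda\}$, call $g$ *admissible* if
$$
|\nu(g)-1|\le6\eta,\qquad|\nu(\psi\circ g)-\log\Pi|\le7\eta\log n .
$$
Let $N_i(r)=\#\{j\ne i:D_{ij}\le r\}$, and let $N_i^J(r)$ count only the indices outside a set $J$.

**Lemma 3 (Calibration).** *Consider a dataset in $\mathcal D(k,h)$. Suppose $\sum_{j\in J}p_{j|i}\le\eta$, and that the cumulative function $\hat N$ of $\nu$ satisfies*
$$
(1-\eta)\hat N\le N_i,\qquad N_i^J\le(1+\eta)^2\hat N+2\eta k.\tag{4}
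$$
*Then an admissible profile exists, and every admissible $g'$ satisfies $\sum_{j\notin J\cup\{i\}}|g'(D_{ij})-p_{j|i}|=O(\Gamma^{-2})$.*

*Proof.* Sums omit $j=i$. A nonincreasing $f\ge0$ is a nonnegative combination of indicators of initial intervals, so (4) gives
$$
(1-\eta)\nu(f)\le\sum_jf(D_{ij}),\qquad\sum_{j\notin J}f(D_{ij})\le(1+\eta)^2\nu(f)+2\eta kf(0).\tag{5}
$$
The true row is $g(D_{ij})$ for a profile $g$. If $\beta_i=\infty$, use a large finite $\beta$ and pass to the limit; the estimates below leave slack. Both $g$ and $\psi\circ g$ are nonincreasing. The set $J$ contributes at most $\eta$ to the mass of the row and at most $2\eta\log n$ to its entropy. By (5), $|\nu(g)-1|\le5\eta$ and $|\nu(\psi\circ g)-\log\Pi|\le6\eta\log n$. So $g$ is admissible.

We next show that any two admissible profiles satisfy $\nu|g-g'|=O(\Gamma^{-2})$. If their slopes agree, one dominates the other and the distance is at most $12\eta$. Otherwise name them so that $g'$ is steeper. The two exponentials cross once. Let $t_0$ be the value of $g$ at the crossing. Then
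$$
(g'-g)(\log g-\log t_0)\ge0,\qquad(g-g')_+\le t_0 .
$$
The mass of $\nu$ is at most $2n$. So if $t_0\le n^{-2}$, the distance is at most $4/n+12\eta$. If $t_0>n^{-2}$, then
$$
\begin{aligned}
\nu\big((\sqrt{g'}-\sqrt g)^2\big)&\le\nu\big(g'\log(g'/g)-g'+g\big)\\
&=\nu(\psi\circ g)-\nu(\psi\circ g')-\nu\big((g'-g)(1+\log g)\big)\\
&\le14\eta\log n+12\eta\,|1+\log t_0|=O(\Gamma^{-4}).
\end{aligned}
$$
Cauchy–Schwarz gives the claimed distance.

Finally apply (5) to $\max(g,g')$ and $\min(g,g')$. Outside $J$, the first sums to at most $1+O(\Gamma^{-2})$ and the second to at least $1-O(\Gamma^{-2})-\eta$. Subtract. ∎

Call a symmetric nonnegative matrix $W$ with zero diagonal *accurate* if $\sum_{i,j}|W_{ij}-p_{j|i}-p_{i|j}|=O(n\Gamma^{-2})$.

**Lemma 4.** *Using $O(\Gamma^8)$ noisy reports, one obtains a symmetric matrix $W$ with zero diagonal and weights $v_i\in V$. The entry $W_{ij}$ depends only on $(r_i,r_j)$, and $v_i$ only on $r_i$. On every input,*
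$$
0\le W_{ij}\le2/k,\qquad\sum_jW_{ij}\le v_i,\qquad\sum_iv_i=O(n).
$$
*On $\mathcal D(k,h)$, the matrix $W$ is accurate with probability one.*

*Proof.* Let $\ell_t=\eta k(1+\eta)^t$, with $t$ running from $0$ until $\ell_t\ge2n$. There are $O(\Gamma^6)$ values. For each $t$, all clients run binary searches in parallel on $\{-1,\dots,\Lambda+1\}$.

To test its current radius $r$, client $i$ uses Lemma 2 with $f_{ij}=\mathbf 1[D_{ij}\le r]/\ell_t$ for $j\ne i$. It calls $r$ large if its row is flagged or its report is at least $1$. This takes $O(\Gamma^8)$ reports in total. The set $J$ of all columns ever flagged has size $O(\Gamma^8n/h_1)=O(\eta^2n/h)$.

Each search ends with a radius $a_t$ such that $N_i^J(a_t-1)\le(1+\eta)\ell_t$, and either $a_t=\Lambda+1$ or $N_i(a_t)\ge(1-\eta)\ell_t$. Put $\hat N(r)=\max\{\ell_t:a_t\le r\}$, with $\max\emptyset=0$. The first inequality of (4) is immediate. For the second, the least $t$ with $\ell_t>\hat N(r)$ has $a_t>r$ and $\ell_t\le\max(\eta k,(1+\eta)\hat N(r))$.

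Client $i$ picks an admissible profile $g_i$ for $\hat N$, or $g_i=0$ if none exists. Apply Lemma 2 to $f_{ij}=g_i(D_{ij})\mathbf 1[j\notin J\cup\{i\}]$. Call the trimmed matrix $A$, and set $W=A+A^\top$. Report the row sums of $W$ within $\eta$, which is possible because $\Delta^2=O(h_1/k)$. Let $v_i$ be the least power of two exceeding the report plus $2$. The displayed bounds follow.

On $\mathcal D(k,h)$, the columns in $J$ and those flagged in the last trimming carry total affinity $O(\eta^2n)$. Hence Lemma 3 applies to all but $O(\eta n)$ rows. The rows to which it applies have sum at most $2$ and are not flagged in the last trimming. Each other row contributes error at most $17$. So $\sum_{i,j}|A_{ij}-p_{j|i}|=O(n\Gamma^{-2})$. ∎

### A.2 A near-optimal equilibrium

**Lemma 5.** *Consider a dataset in $\mathcal D(k,h)$, an accurate $W$, and numbers $v_i\ge1$ with $\sum v_i=O(n)$. There are an integer $\zeta\in[nk/(2\Gamma^2),2n^2]$ and distributions $m_i^*$ on $\mathcal Y$, with sum $\rho^*$, such that*
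$$
m_i^*=\operatorname{softmax}\bigg(\frac{\sum_jW_{ij}\kappa m_j^*-(2n/\zeta)w\rho^*}{\tau v_i}\bigg),\tag{6}
$$
$$
\sum_{i,j}p_{j|i}\,m_i^{*\top}\varphi\,m_j^*+n\log(\rho^{*\top}w\rho^*+Z_0)\le n\mathcal E^*+O(n/\Gamma).\tag{7}
$$

*Proof.* Start with $y$ such that $\mathcal E(y)\le\mathcal E^*+1/\Gamma$, and let $Z_1=nk/\Gamma^2$.

If $Z(y)<Z_1$, choose $t<1$ with $Z(ty)=Z_1$, and mark quantities for $ty$ by primes. Since $w_{ij}\ge t^2w'_{ij}$, we have $Z(y)\ge t^2Z_1$. If $w'_{ij}\le1/2$, then $w_{ij}\le t^2w'_{ij}/(1-w'_{ij})$, so $\log(q_{ij}/q'_{ij})\le2w'_{ij}$. Otherwise $q_{ij}/q'_{ij}\le2n^2$. As $p_{ij}\le1/(nk)$,
$$
\mathcal E(ty)-\mathcal E(y)\le\frac{2\log(2n^2)}{nk}\sum_{i\ne j}w'_{ij}=O(1/\Gamma).
$$
We may therefore assume $Z(y)\ge Z_1$.

Along each axis, shrink every gap longer than $n$ between consecutive points to length $n$. No distance increases, and $Z$ increases by at most $2$. The points now fit in $[0,n^2]^2$. Rounding to $\mathcal Y$ changes each $\varphi(y_i,y_j)$ by $O(1/\Gamma)$. We obtain $y^\circ\in\mathcal Y^n$ with $\mathcal E(y^\circ)\le\mathcal E^*+O(1/\Gamma)$ and $Z(y^\circ)\ge Z_1/2$.

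Put $\zeta=\lceil Z(y^\circ)\rceil+n$, write $\rho=\sum m_i$, and define
$$
F(m)=\frac12\sum_{i,j}W_{ij}(B-m_i^\top\kappa m_j)+n\Big(\frac{\rho^\top w\rho}\zeta+\log\zeta-1\Big).
$$
At the point masses on $y^\circ$, we have $F\le n\mathcal E^*+O(n/\Gamma)$. Let $m^*$ be a global minimizer of
$$
F(m)+\tau\sum_iv_i\sum_am_i(a)\log m_i(a).
$$
The entropy term forces $m^*$ into the interior, and (6) is the first-order condition. The entropy term has absolute value $O(n/\Gamma)$, so $F(m^*)\le n\mathcal E^*+O(n/\Gamma)$. Now (7) follows from accuracy of $W$, the inequality $\log t\le t/\zeta+\log\zeta-1$, and $Z_0/\zeta\le2/\Gamma$. ∎

**Lemma 6.** *Consider a dataset in $\mathcal D(k,h)$. Define $S$ by (1), using an accurate $W$ and weights $v_i\in V$ with $v_i\ge\sum_jW_{ij}$.*

*(a) Let $(m^*,\zeta)$ come from any application of Lemma 5, and put $M_v^*=s\lfloor\sum_{i:v_i=v}m_i^*/s\rfloor$. Then*
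$$
\|(2n/\zeta)\,w(\rho^*-\bar M^*)\|_\infty\le\Gamma^{-4}.
$$
*If $m_i/m_i^*=e^{O(\Gamma^{-2})}$ pointwise for all $i$, then $S(m,M^*)\le n\mathcal E^*+O(n/\Gamma)$.*

*(b) For any $m$ and $M$, steps 3–5 of Algorithm 1 give $\mathbb E\,\mathcal E(y)\le S(m,M)/n+O(1/\Gamma)$.*

*Proof.* (a) We have $0\le\rho^*-\bar M^*\le s|V|$. By (3), the norm is $O(s\Gamma^6/k)\le\Gamma^{-4}$. The penalty in (1) vanishes, and $\bar M^{*\top}w\bar M^*\le\rho^{*\top}w\rho^*$. The first term of (1) is $O(n\Gamma)$. Replacing $m$ by $m^*$ and $W$ by the true affinities changes it by $O(n/\Gamma)$. Apply (7).

(b) Call a cell *light* if $\rho_v(a)\le(1+1/\Gamma)c_v(a)$. The noise is at most $s/\Gamma$, and $c_v\ge s$. By a Chernoff bound, a light cell is evicted with probability at most $e^{-\Omega(s/\Gamma^2)}\le n^{-20}$. Every other cell has $\rho_v(a)\le(\Gamma+1)(\rho_v(a)-c_v(a))$.

Evicting client $i$ raises $\frac12\sum W_{ij}\varphi(y_i,y_j)$ by $O(v_i\log n)$. The expected total increase is therefore at most the penalty in (1), plus $1$.

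The histogram $\mu$ of the remaining clients has mass at most $n$ and satisfies $\mu\le(1+7/\Gamma)\bar M+O(s\Gamma)$. Write $\mu=\mu_1+\mu_2$, where $\mu_1=\min(\mu,(1+7/\Gamma)\bar M)$. Evicted points are at distance at least $n$ from all other points. Hence, by (3),
$$
Z(y)\le\mu_1^\top w\mu_1+2\mu^\top w\mu_2+1\le(1+O(1/\Gamma))\bar M^\top w\bar M+O(ns\Gamma^4).
$$
The last term is at most $Z_0$. Replacing $W$ by the true affinities costs $O(n/\Gamma)$. ∎

### A.3 Completing the proof

*Privacy.* Change $r_u$, and mark the new quantities by primes. For $i\ne u$ and any $\omega$, the argument of the softmax in (2) changes in sup norm by at most
$$
\gamma_i=\Gamma^4(W_{iu}\sigma_u+W'_{iu}\sigma'_u)/v_i .
$$
We have $v_u\sigma_u=O(\sigma h_1)$ and $v_u\sigma_u^2=\sigma^2h_1$. Lemma 4 therefore gives
$$
\sum_iv_i\gamma_i=O(\sigma h_1\Gamma^4),\qquad\sum_i\gamma_i^2=O(\sigma^2h_1\Gamma^8/k)=O(\Gamma^{-14}).
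$$
Each $m_i^\omega$ with $i\neq u$ moves by $O(\gamma_i)$ in $\ell_1$. The score is $O(\Gamma^2v_i)$-Lipschitz in $m_i$, and client $u$ contributes $O(\Gamma^2h_1)$ to it directly. Its sensitivity is thus $O(\sigma h_1\Gamma^6)=O(T/\Gamma)$. So step 2 is $(O(1/\Gamma),0)$-private.

In step 3, the privacy loss is a sum of independent terms bounded by $2\gamma_i$, with means $O(\gamma_i^2)$. By Hoeffding's inequality, this step is $(1/\Gamma,\delta/\Gamma)$-private. The other rounds are $O(\Gamma^8)$ noisy reports. Lemma 1 proves privacy.

*Utility.* Condition on step 1, and take $m^*,\zeta,M^*$ from Lemmas 5 and 6. For independent $g_j\sim\mathcal N(0,\kappa)$, let $G$ be the symmetric event
$$
\|g_j\|_\infty\le\Gamma^2/2\ \text{ for all }j,\qquad\Big\|\sum_jW_{ij}\sigma_jg_j\Big\|_\infty\le v_i\Gamma^{-4}\ \text{ for all }i .
$$
The coordinate variances are at most $\Gamma$ and $2Bv_i\sigma^2h_1/k\le2v_i\Gamma^{-21}$, respectively. A union bound gives $\Pr(G)\ge1/2$.

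Call $\omega$ *good* if it has the form $(z,\zeta,M^*)$, with $z_j=\kappa m_j^*/\sigma_j+g_j$ and $g\in G$. Such $z$ satisfy $\|z_j\|_\infty\le\Gamma^2$. Comparing (2) with (6) gives $m_i^\omega/m_i^*=e^{O(\Gamma^{-2})}$. By Lemma 6(a), every good $\omega$ has score at most $n\mathcal E^*+O(n/\Gamma)$.

By the Cameron–Martin formula, shifting a symmetric set by $f$ multiplies its Gaussian measure by at least $e^{-\|f\|^2/2}$, where $\|f\|$ is the Cameron–Martin norm. Here
$$
\|f\|^2=\sum_j\frac{m_j^{*\top}\kappa m_j^*}{\sigma_j^2}=O\Big(\frac{n\Gamma}{\sigma^2h_1}\Big).
$$
There are $e^{O(n\Gamma/s)}$ pairs $(\zeta,M)$. The Gibbs variational principle now gives
$$
\mathbb E\,S\le\sup_{\text{good}}S+T\log\frac1{\operatorname{prior}(\text{good})}\le n\mathcal E^*+O\Big(\frac n\Gamma+\frac{Tn\Gamma}{\sigma^2h_1}+\frac{Tn\Gamma}s\Big).\tag{8}
$$
The last two terms both equal $n/\Gamma^2$. Lemma 6(b) completes the proof. ∎

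## B Proof of Theorem 2

Auxiliary notation in Appendices B and D is local to each.

**Lemma 7.** *Let $n$ be large and let $\Pi=K$ be an integer. Suppose each $i$ has a set $\mathcal N_i$ of $K$ other points whose squared distances from $x_i$ lie in an interval of length $\xi_i$. Suppose all other squared distances from $x_i$ exceed that interval by at least $G_i>0$, where $\xi_i\le n^{-10}G_i$. Then $\beta_i$ exists, and row $i$ is within $n^{-2}$ in $\ell_1$ of the uniform law on $\mathcal N_i$.*

*Let $\mathcal L^\circ$ be the loss with these uniform rows. Then $\mathcal L\ge(1-1/n)\mathcal L^\circ-o(1)$ for all embeddings, and $\mathcal L\le\mathcal L^\circ+o(1)$ for embeddings of polynomial diameter.*

*Proof.* As $\beta$ runs from $0$ to $\infty$, the entropy moves continuously from $\log(n-1)$ to at most $\log K$. So $\beta_i$ exists. Let $p$ be row $i$ and put $\beta_0=n/G_i$.

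If $\beta_i\ge\beta_0$, the mass outside $\mathcal N_i$ is at most $ne^{-n}$. The conditional law on $\mathcal N_i$ then has entropy at least $\log K-O(n^{-8})$, and Pinsker's inequality applies.

If $\beta_i<\beta_0$, the row $p'$ at $\beta_0$ is within $O(n^{-9})$ of uniform on $\mathcal N_i$. Its mean squared distance is at most that of $p$. Hence
$$
\mathrm{KL}(p'\|p)\le\operatorname{Ent}(p)-\operatorname{Ent}(p')=O(n^{-8}),
$$
and Pinsker's inequality applies again.

The entropies of $(p_{ij})$ and of its ideal version $(p^\circ_{ij})$ differ by $o(1)$. The lower bound on $\mathcal L$ follows from $p_{ij}\ge(1-1/n)p^\circ_{ij}$ and $-\log q_{ij}\ge0$. The upper bound follows from $-\log q_{ij}=O(\log n)$. ∎

**Construction.** Let $K=2k$ and $\eta=1/100$, and let $C_1$ be a large integer constant. Put
$$
L=\lfloor h/(14C_1k)\rfloor,\qquad H=C_1LK^2,\qquad n_0=L(2H+K+1).
$$
By hypothesis, $L\ge\max(400,\log n)$.

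Split the points into blocks of size $n_0$. A block has $L$ clusters. Cluster $c$ has *hubs* $(c,1),\dots,(c,K)$ and one spare hub. The other points are *queries*, each attached to $K$ hubs.

- Each cluster has $H$ *reference queries*, attached to its hubs $(c,1),\dots,(c,K)$.
- Each block has $LH$ independent *test queries*. Test $j$ draws independent uniform clusters $c_j,c_j'$ from its block. With probability $1-\eta$ it is *pure* and has $\theta_j=\pi/2$. Otherwise $\theta_j$ is uniform on $[0,\pi/2]$. It then draws independent bits $b_{jt}\sim\mathrm{Bernoulli}(\sin^2\theta_j)$ for $t\le K$. It attaches to $(c_j,t)$ if $b_{jt}=1$, and to $(c'_j,t)$ otherwise.

Within a block, use one coordinate per query and one per cluster. Query $j$ has record $n^{20}e_j$. A hub in cluster $c$ has record $n^8e_c+\sum_j\pm e_j$, with a plus sign exactly at its attached queries. Space the blocks $2n^{20}$ apart along one more axis.

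Lemma 7 applies. The neighbors of a query are its attached hubs, and those of a hub are the other hubs of its cluster. The records of the queries are deterministic.

Let $\mathcal G$ be the event that each cluster equals $c_j$ or $c'_j$ for at most $4H$ tests, and that at most an $\eta$ fraction of all queries are impure tests. By Chernoff bounds, $\Pr(\mathcal G)\ge1-1/n$. On $\mathcal G$, column sums are at most $7H/K\le h$, so the dataset lies in $\mathcal D(k,h)$.

**The optimum.** Let $\mathcal E^\circ$ denote $\mathcal E$ with the uniform rows, and assume $\mathcal G$. Place the hubs and references of $c$, and the tests with $c_j=c$, on distinct lattice points of a square of side $O(\sqrt H)$. Pack the squares of a block into a square of side $O(\sqrt{LH})$, and put the blocks $n$ apart. Then $Z=O(n\log n)$, and
$$
\mathcal E^\circ\le\log(nH)+\eta\log L+\log\log n+O(1).\tag{9}
$$

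**An arbitrary embedding.** For a query $j$ attached to a hub $u$, let $N(j,u)$ count the queries within distance $4\|y_j-y_u\|$ of $y_j$, including $j$. Call the pair *far* if $N(j,u)>H\sqrt L$. Let $\Phi$ be the fraction of attached pairs that are far.

Put $Z_j=\sum_{l\ne j}w(y_j,y_l)$. Counting $u$ in place of $j$ gives $Z_j\ge N(j,u)w(y_j,y_u)/16$. Hence
$$
-\log q_{ju}\ge\log(Z/Z_j)+\log N(j,u)-\log16 .
$$
By Jensen's inequality, the first term averages to at least $\log(n/2)$ over the queries.

Every query at least as close to $y_u$ as $j$ is counted in $N(j,u)$. So for each $u$, at most $r$ queries have $N(j,u)\le r$, which gives $\sum_j(\log(H/N(j,u)))_+\le H$. A non-spare hub has $2H$ attached queries on average. Thus $\log N(j,u)$ averages to at least $\log H+\frac\Phi2\log L-1$.

Hub rows form a fraction at most $K/H\le1/\log n$ of all rows, and their contribution is nonnegative. Therefore
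$$
\mathcal E^\circ(y)\ge\log(nH)+\tfrac\Phi2\log L-O(1).\tag{10}
$$

**Privacy forces far pairs.** Let $f_j^c$ be the fraction of references $j'$ of $c$ for which the closed disc centered at $y_{j'}$ and passing through $y_j$ contains at most $H\sqrt L$ queries. It depends only on the positions of queries, and $\sum_jf_j^c\le H\sqrt L$. Let $G(\theta)$ be the average over tests of $\mathbb E[f_j^{c_j}\mid\theta_j=\theta]$.

Given $\theta_j=0$, the dataset is independent of $c_j$ and has the same law as given $\theta_j=\pi/2$. Hence
$$
G(0)\le\frac1{1-\eta}\cdot\frac{H\sqrt L}{LH}\le\frac1{10}.
$$

Put $U_{jt}=(b_{jt}-\sin^2\theta_j)/(\sin\theta_j\cos\theta_j)$ for impure tests, and $U_{jt}=0$ for pure ones. Differentiating the law of the bits gives
$$
\frac d{d\theta}\mathbb E[f_j^{c_j}\mid\theta_j=\theta]=2\,\mathbb E\Big[f_j^{c_j}\sum_tU_{jt}\Bigm|\theta_j=\theta\Big].
$$
If there are $n_1$ tests, integration yields
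$$
G(\pi/2)-G(0)=\frac\pi{\eta n_1}\sum_{c,c',t}\mathbb E\,Y_{cc't},\qquad Y_{cc't}=\sum_{j:(c_j,c_j')=(c,c')}f_j^cU_{jt}.
$$

Fix $(c,c',t)$, and condition on all randomness of the dataset except the $m$ bits appearing in $Y=Y_{cc't}$. Then $\mathbb EY^2\le m^2$. These bits affect only the records of hubs $(c,t)$ and $(c',t)$. If those records are replaced by zero, the outputs become independent of the bits, and $\mathbb E|Y|\le\sqrt m$.

By JDP, applied twice, the laws of the query positions before and after this replacement are $(2,4/n)$-close. Truncating $|Y|$ at $m\sqrt n$ shows that, on the real dataset,
$$
\mathbb E|Y|\le e^2\sqrt m+5m/\sqrt n .
$$
We have $\mathbb Em=H/L=C_1K^2\le n$, and there are $n_1L/H$ pairs $(c,c')$. So $G(\pi/2)-G(0)=O(C_1^{-1/2})$. For large $C_1$ this gives $G(\pi/2)\le1/5$.

Now suppose that a pure test $j$ and a reference $j'$ are attached to $u$, and that neither pair is far. Let $r$ be the larger of their two distances to $y_u$. The disc centered at $y_{j'}$ through $y_j$ lies within distance $4r$ of the point attaining $r$. So $j'$ is counted in $f_j^{c_j}$.

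Average over $u$ and $j'$, and sum over the pure tests. On $\mathcal G$ each cluster has at most $4H$ tests, so $\sum_{j\text{ pure}}(1-f_j^{c_j})\le8\Phi n_1$. Consequently
$$
(1-\eta)\big(1-G(\pi/2)\big)\le8\,\mathbb E[\Phi\mid\mathcal G]+1/n,
$$
and $\mathbb E[\Phi\mid\mathcal G]\ge0.08$.

By (9), (10) and Lemma 7, some dataset arising under $\mathcal G$ has expected excess loss at least $0.03\log L-\log\log n-O(1)$. Under the hypothesis on $h/k$, this is at least $c\log(h/k)$. ∎

## C Proof of Theorem 3

We use the notation of Appendix A and put $\lambda=k\Gamma^{-12}$. A message $\omega$ now consists of $\zeta$, a table $M$, and three landmark lists, each of length at most $2n/\lambda$. The lists $I_1,I_2$ have entries in $\mathcal X$, and $I_3$ has entries in $\mathcal X\times\mathcal Y$.

**Decoding.** For any $x\in\mathcal X$, set
$$
\hat N_x(r)=\big(\lambda\,\#\{x'\in I_1:\|x-x'\|^2\le r\}-\eta k\big)_+ .
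$$
Let $g_x$ be an admissible profile for $\hat N_x$, chosen by a fixed rule, or zero if none exists. Define
$$
\hat W(x,x')=(g_x+g_{x'})(\|x-x'\|^2),\qquad\hat v(x)=1+\lambda\sum_{x'\in I_2}\hat W(x,x'),
$$
$$
m_i^\omega=\operatorname{softmax}\bigg(\frac{\lambda\sum_{(x',b)\in I_3}\hat W(x_i,x')\kappa(\cdot,b)-(2n/\zeta)w\bar M}{\tau\hat v(x_i)}\bigg).
$$
This distribution depends only on $\omega$ and $x_i$.

**Protocol.** The curator runs Lemma 4 internally and sends none of its messages. It defines $S$ by (1), using the resulting $W$ and $v_i=\max V$ for all $i$. It publishes $\omega$ with probability proportional to $e^{-S(m^\omega,M)/T}$, where now $T=h_1\Gamma^3$.

It then publishes independent coins, with which each client samples $\tilde y_i\sim m_i^\omega$. Steps 4 and 5 of Algorithm 1 follow. This is a broadcast protocol.

**Privacy.** Changing $r_u$ changes only $m_u^\omega$ and row and column $u$ of $W$. The sensitivity of $S$ is thus $O(h_1\Gamma^2)=O(T/\Gamma)$. Given the coins, the counts have sensitivity $\sqrt2$. By Lemma 1, the public transcript is $(\varepsilon,\delta)$-private.

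**Utility.** We exhibit one good message. Form each list by including every data point independently with probability $1/\lambda$. The length bounds and the estimates below hold with high probability, by Bernstein's inequality and a union bound over polynomially many sums. A point's own contribution to a sum is absorbed in the errors.

For $I_1$, the scaled count of each ball differs from $N_i(r)$ by
$$
O\big(\sqrt{\lambda\Gamma N_i(r)}+\lambda\Gamma\big)\le\eta(N_i(r)+k)/2 .
$$
So (4) holds with $J=\emptyset$. By Lemma 3, the matrix with off-diagonal entries $\hat W_{ij}=\hat W(x_i,x_j)$ is accurate.

For $I_2$, each summand is at most $2\Gamma^{-12}$. Hence $\hat v(x_i)=\Theta(1+\sum_{j\ne i}\hat W_{ij})$, and these numbers sum to $O(n)$. Apply Lemma 5 to $\hat W$ and $\hat v$ to obtain $m^*$ and $\zeta$.

For $I_3$, label a sampled point $x_j$ with $b\sim m_j^*$. Each summand is at most $2\Gamma^{-11}$, and the mean of the sum is $O(\Gamma\hat v(x_i))$. So the sum is within $\hat v(x_i)\Gamma^{-4}$ of $\sum_{j\ne i}\hat W_{ij}\kappa m_j^*$ in sup norm.

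With $M=M^*$, we obtain $m_i^\omega/m_i^*=e^{O(\Gamma^{-2})}$. Lemma 6(a) gives $S\le n\mathcal E^*+O(n/\Gamma)$. The logarithm of the number of messages is $O(nd\Gamma^{13}/k+n\Gamma/s)$, and $T$ times this is $O(n/\Gamma)$. The first inequality of (8) and Lemma 6(b) finish the proof. ∎

## D Proof of Theorem 4

We use the following fact about the unit sphere of $\mathbb R^D$. Let $\mathcal T_\theta F(\xi)$ be the average of $F$ over the unit vectors whose inner product with $\xi$ is $\theta$. By the Funk–Hecke formula and Laplace's integral representation (Müller 1966), the eigenvalue of $\mathcal T_\theta$ on harmonics of degree $\ell$ is
$$
\mathbb E\big(\theta+\mathrm i\sqrt{1-\theta^2}\,\chi\big)^\ell,
$$
where $\chi$ is one coordinate of a uniform point on $S^{D-2}$. This equals $\theta$ for $\ell=1$, and has modulus at most $\theta^2+1/(D-1)$ for $\ell\ge2$. So if $D>N$, $|\theta|\le1/N$, and $F$ takes values in the unit ball of a Hilbert space, then
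$$
\|\mathcal T_\theta F-\mathbb EF\|_{L^2}\le2/N.\tag{11}
$$

**Construction.** Let $K=2k$ and $\gamma=N^{-3}$. Split the points into groups of size $N$, and each group into clusters of size $K+1$. A group consists of unit vectors in $\mathbb R^{2N}$, with inner product $\gamma$ within a cluster and $0$ between clusters.

Rotate each group by an independent Haar orthogonal matrix. Append a coordinate equal to three times the group number, multiply by $n^{20}$, and round. Assign the points to clients by a uniform permutation. Below, $x_i$ denotes the unit vector of point $i$.

Lemma 7 applies, with $\mathcal N_i$ the rest of the cluster of $i$. The dataset lies in $\mathcal D(k,2)$, and $p^\circ_{ij}=1/(nK)$ within clusters. Collapsing the clusters to locations $n$ apart shows that $\mathcal L^*=o(1)$.

We need one geometric observation. Let $T$ be a subset of a group. A unit vector whose inner products with $T$ lie in $\{0,\gamma\}$ has squared projection at most $2N\gamma^2$ on the span of $T$. If two such vectors have mutual inner product $0$ or $\gamma$, their normalized components in $T^\perp$ therefore have inner product at most $1/N$ in absolute value.

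**A comparison inequality.** Fix points $i\ne j$ in a cluster $A$, and a point $j'$ in another cluster $A'$ of the same group. Let $Z'$ be the part of $Z(y)$ coming from pairs with both points outside $A\cup A'$. Put
$$
g(a,b)=\frac{w(a,b)}{w(a,b)+Z'/(nK)} .
$$
This is a rescaled Cauchy kernel, so it is positive definite, and it is at most $1$. We claim that
$$
\mathbb E\,g(y_i,y_j)\le O(1)\cdot\mathbb E\,g(y_i,y_{j'})+O(K/N).\tag{12}
$$

Let $\mathcal B^\circ$ be the broadcast computed with the records of $i,j,j'$ replaced by zero. Decoding still uses the true records. By group privacy, switching between $\mathcal B$ and $\mathcal B^\circ$ changes each expectation by at most a constant factor plus $O(1/n)$. So it suffices to prove (12) for $\mathcal B^\circ$.

Condition on $\mathcal B^\circ$, the permutation, and all vectors except $x_i,x_j,x_{j'}$. This determines $g$. For $a\in\{i,j,j'\}$, let $F_a(x)$ be the feature vector, under $g$, of the position that the client holding $a$ would decode from the unit vector $x$. Then $\|F_a\|\le1$.

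Let $T$ be the other $N-3$ vectors of the group. For $t\in\{0,\gamma\}^T$, let $\bar F_a(t)$ be the average of $F_a$ over the unit vectors having inner products $t$ with $T$. Let $t_a$ be the true pattern of $x_a$. The conditional law of the three vectors is invariant under rotations of $T^\perp$. So (11) gives
$$
\big|\mathbb E\,g(y_i,y_a)-\mathbb E\langle\bar F_i(t_i),\bar F_a(t_a)\rangle\big|\le2/N\qquad(a=j,j').\tag{13}
$$

Now turn $t_a$ into $0$ one coordinate at a time. This takes at most $K$ steps, each at a point $l\in A\cup A'$. Consider one step, from $t$ to $t'$. If we also replace record $l$ by zero when computing the broadcast, $\mathbb E\|\bar F_a(t)-\bar F_a(t')\|$ changes by at most a factor $e$ plus $2/n$.

After this replacement, the function $F_a$ does not depend on $x_l$, because $g$ uses no position in $A\cup A'$. Condition on the new broadcast, the permutation, and all vectors except $x_l,x_i,x_j,x_{j'}$. The normalized component $\xi$ of $x_l$ in $(T\setminus\{x_l\})^\perp$ is then uniform.

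The patterns $t$ and $t'$ prescribe the same projection on the span of $T\setminus\{x_l\}$. Hence there is one function $\tilde F$ with $\bar F_a(t)=\mathcal T_\theta\tilde F(\xi)$ and $\bar F_a(t')=\mathcal T_{\theta'}\tilde F(\xi)$, where $|\theta|,|\theta'|\le1/N$. By (11), their expected distance is at most $4/N$. Summing over the steps, for the broadcast $\mathcal B^\circ$,
$$
\mathbb E\|\bar F_a(t_a)-\bar F_a(0)\|=O(K/N)\qquad(a=i,j,j').\tag{14}
$$

Exchanging the clients that hold $j$ and $j'$ changes none of $\mathcal B^\circ$, $g$ and $T$. Thus
$$
\mathbb E\langle\bar F_i(0),\bar F_j(0)\rangle=\mathbb E\langle\bar F_i(0),\bar F_{j'}(0)\rangle .
$$
Together with (13) and (14), this proves (12).

**The loss.** Average (12) over all triples $(i,j,j')$. In any embedding, at most eight clusters have the property that the pairs touching them carry more than $Z/4$. If neither $A$ nor $A'$ is one of these, then $Z'\ge Z/2$ and $g(y_i,y_{j'})\le2nKq_{ij'}$. There are at least $nN/2$ choices of $(i,j')$. So the right side of (12) averages to $O(K/N+K/n)=O(K/N)$.

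On the left side, $g(y_i,y_j)\ge q_{ij}/(q_{ij}+p^\circ_{ij})$. Therefore
$$
\Theta=\sum_{i\ne j}\frac{p^\circ_{ij}q_{ij}}{p^\circ_{ij}+q_{ij}}\qquad\text{satisfies}\qquad\mathbb E\,\Theta=O(K/N).
$$
By Jensen's inequality and Cauchy–Schwarz,
$$
\mathcal L^\circ(y)\ge-2\log\sum_{i\ne j}\sqrt{p^\circ_{ij}q_{ij}}\ge-\log(2\Theta).
$$
A second use of Jensen's inequality gives $\mathbb E\,\mathcal L^\circ(y)\ge\log(N/k)-O(1)$. Lemma 7 transfers this bound to $\mathcal L$, and some dataset in the support attains it. ∎
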